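\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\bb}[1]{\mathbf{#1}}
\newcommand{\uu}[1]{\underline{#1}}

\begin{document}

\title{Existence and non-existence of Caratheodory solutions\\
to opinion dynamics with topological interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the topological bounded confidence model, each agent is attracted by its $\kappa$ nearest neighbors in $\R^n$, and ties are resolved in favor of the lower index. Ceragioli, Frasca, Piccoli and Rossi proved that Caratheodory solutions exist from every initial datum when $\kappa=1$, and conjectured the same for all $\kappa$. We show that the conjectured statement holds, for all numbers of agents and all admissible interaction functions, if and only if $n=1$ or $\kappa=1$. On the line, we construct solutions for every $\kappa$. For $n\ge2$, we give explicit initial data from which not even a local solution exists. The interaction function is constant for $\kappa\ge3$ and non-constant for $\kappa=2$, and both examples use the tie-breaking rule of the model. We also prove that, for all $n$ and $\kappa$, the data without a solution are contained in a countable union of closed null sets.
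\end{abstract}

\section{Introduction and summary of results}

Many models of opinion dynamics let the current opinions decide who interacts with whom. In the Hegselmann--Krause model \cite{HK}, two individuals interact when their opinions are close enough. In models with \emph{topological} interactions \cite{Ayd,CFR}, each individual listens to a fixed number of others, namely those with the closest opinions. In continuous time, both rules lead to Ordinary Differential Equations (ODEs) with discontinuous right-hand side, so that existence of solutions is not automatic.

Krasovsky solutions always exist, but they allow an agent to follow a mixture of several sets of neighbors. Caratheodory solutions obey the interaction rule itself at almost every time, and are harder to obtain. For the Hegselmann--Krause model, they exist from every initial datum: see \cite{BHT} for the line and \cite{PR} for any dimension. For topological interactions, Ceragioli, Frasca, Piccoli and Rossi \cite{CFPR} proved existence with one neighbor and conjectured it for any number of neighbors. Frasca and Rossi \cite{FR} later gave an existence result for two neighbors. Both works use an algorithm that selects an interaction graph for a short time. In this paper we prove the conjecture on the line and disprove it in every higher dimension.

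\subsection{Mathematical model and main results}

Let $V=\{1,\dots,N\}$ be a set of agents with states $x_i\in\R^n$, and let $1\le\kappa\le N-1$. The set $N_i(x)$ consists of the $\kappa$ agents of $V\setminus\{i\}$ nearest to $x_i$ in the Euclidean norm. As in \cite{CFPR}, among agents at equal distance the lower index is preferred. The dynamics is
\begin{equation}\label{e-ode}
\dot x_i=f_i(x):=\sum_{j\in N_i(x)}a(\|x_j-x_i\|)(x_j-x_i),\qquad i\in V.
\end{equation}
We always assume that $a:[0,+\infty)\to[0,+\infty)$ is \emph{admissible}, i.e.\ Lipschitz continuous, non-decreasing, and positive on $(0,+\infty)$. These are the hypotheses of \cite{CFPR}.

For this model, \cite[Theorem~1]{CFPR} states that Krasovsky solutions exist from every initial datum and are unique from almost every one, and that the same holds for Caratheodory solutions if $\kappa=1$. The extension to $\kappa>1$ is conjectured in \cite[Section~3.1]{CFPR}. Our main result determines the pairs $(n,\kappa)$ for which it is true.

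\begin{theorem}[Existence from every initial datum]\label{t-main}
Consider the model \eqref{e-ode}.
\begin{itemize}
\item[(i)] {\bf The line.} If $n=1$, then for all $\kappa$, $N$ and admissible $a$, every initial datum admits a Caratheodory solution on $[0,+\infty)$.
\item[(ii)] {\bf Three or more neighbors.} If $n\ge2$, $\kappa\ge3$, $N\ge\kappa+5$ and $a\equiv1$, there is an initial datum that admits no Caratheodory solution on any interval $[0,T]$, $T>0$.
\item[(iii)] {\bf Two neighbors.} If $n\ge2$, $\kappa=2$ and $N\ge9$, the conclusion of (ii) holds for a piecewise affine, non-constant admissible function $a$.
\end{itemize}
Together with the case $\kappa=1$ of \cite{CFPR}, this shows that Caratheodory solutions exist for all $N$, all admissible $a$ and all initial data if and only if $n=1$ or $\kappa=1$.
\end{theorem}

We do not use the result of \cite{FR}. Part (iii) shows that no existence theorem for $\kappa=2$ can cover all admissible $a$. It says nothing about $\kappa=2$ with constant $a$.

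Part (i) holds for any tie-breaking rule, while parts (ii) and (iii) use the rule of the model. However, a small change in the datum of (ii) gives an obstruction that is independent of the rule: no solution has a constant interaction graph on an initial time interval (Proposition~\ref{p-anyrule}). Hence, the method of \cite{CFPR,FR} cannot be extended to $n\ge2$, $\kappa\ge3$ by changing the rule.

The second result shows that non-existence is exceptional, both in measure and in category.

\begin{theorem}[Generic existence and uniqueness]\label{t-generic}
Let $n$, $\kappa$, $N$ and the admissible function $a$ be arbitrary. For every $T>0$ there is an open set $U_T\subset\R^{nN}$, with complement of zero Lebesgue measure, such that for every initial datum in $U_T$ the Krasovsky solution on $[0,T]$ is unique and satisfies \eqref{e-ode} at all but finitely many times. In particular, outside a countable union of closed null sets, every initial datum admits a unique Caratheodory solution on $[0,+\infty)$.
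\end{theorem}

Theorem~\ref{t-generic} refines the almost everywhere uniqueness of \cite{CFPR}, with a different proof. Almost everywhere well-posedness of a second-order topological model was obtained in \cite{BCR}, also by following the phase volume. Table~\ref{tab-summary} collects the results.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
 & Every initial datum & Generic initial datum\\ \hline
$\kappa=1$, any $n$ & Yes \cite{CFPR} & Yes, Sec.~\ref{s-generic}\\ \hline
$n=1$, any $\kappa$ & Yes, Prop.~\ref{p-line} & Yes, Sec.~\ref{s-generic}\\ \hline
$n\ge2$, $\kappa=2$ & No for some $a$, Prop.~\ref{p-two} & Yes, Sec.~\ref{s-generic}\\ \hline
$n\ge2$, $\kappa\ge3$ & No for $a\equiv1$, Prop.~\ref{p-three} & Yes, Sec.~\ref{s-generic}\\ \hline
\end{tabular}
\caption{Existence of Caratheodory solutions to \eqref{e-ode}. The negative entries require $N\ge9$ and $N\ge\kappa+5$, respectively.}\label{tab-summary}
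\end{table}

\section{Generalized solutions: definitions and basic facts}\label{s-basic}

We write $\lambda$ for the Lebesgue measure on $\R^{nN}$, $B(x,\delta)$ for a ball, and $\overline{co}$ for the closed convex hull. We set $f=(f_1,\dots,f_N)$ and $K(x)=\bigcap_{\delta>0}\overline{co}\,f(B(x,\delta))$.

\begin{definition}[Notions of solution]
A locally absolutely continuous curve $x(\cdot)$ is a {\bf Caratheodory solution} of \eqref{e-ode} if $\dot x(t)=f(x(t))$ for almost every $t$. It is a {\bf Krasovsky solution} if $\dot x(t)\in K(x(t))$ for almost every $t$.
\end{definition}

Every Caratheodory solution is a Krasovsky solution. We use two known facts. The first is in \cite[Sections~2.4 and 3.1]{CFPR}. The second is the usual compactness property of differential inclusions, see \cite[\S7]{Fil}.

\begin{prop}[Krasovsky solutions]\label{p-kras}
Every initial datum admits a Krasovsky solution on $[0,+\infty)$. Along every Krasovsky solution, the convex hull of $\{x_1(t),\dots,x_N(t)\}$ is non-increasing. In particular, solutions are Lipschitz continuous.
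\end{prop}

\begin{prop}[Limits of approximate solutions]\label{p-closure}
Assume that $f$ has at most linear growth. Let $\delta_k\to0$, and let $x^k$ be absolutely continuous curves on $[0,T]$ with $x^k(0)\to\bar x$ and $\dot x^k\in\overline{co}\,f(B(x^k,\delta_k))$ almost everywhere. Then a subsequence converges uniformly to a Krasovsky solution starting from $\bar x$.
\end{prop}

For distinct $i,j,k\in V$, we define the \emph{tie function}
\[
\theta_{ijk}(x)=\tfrac12\|x_j-x_i\|^2-\tfrac12\|x_k-x_i\|^2 .
\]
It is positive when $k$ is closer to $i$ than $j$ is. Along a curve, it satisfies
\begin{equation}\label{e-dtheta}
\dot\theta_{ijk}=(x_j-x_i)\cdot\dot x_j-(x_k-x_i)\cdot\dot x_k-(x_j-x_k)\cdot\dot x_i .
\end{equation}

\section{Existence of solutions on the line}

In this section we prove Theorem~\ref{t-main}(i). As in \cite{CFPR}, we resolve the initial ties one at a time, so that the resulting motion confirms each choice. The new point is the order of the choices: we start from the agents whose choice changes their velocity the most.

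\begin{prop}[Existence for $n=1$]\label{p-line}
Let $n=1$. For any tie-breaking rule, every initial datum admits a Caratheodory solution of \eqref{e-ode} on $[0,+\infty)$.
\end{prop}

\begin{proof}
Let $\bar\xi_1<\dots<\bar\xi_q$ be the distinct values of the initial datum $\bar x$. Call \emph{cluster} $p$ the set of the $m_p$ agents at $\bar\xi_p$. We look for a solution in which all the agents of cluster $p$ share a position $\xi_p(t)$.

\smallskip\noindent{\bf Step 1) The possible velocities.}
At $\bar x$, let $r_p$ be the distance from an agent of cluster $p$ to its $\kappa$-th nearest neighbor. Let $k_p\ge1$ be the number of its neighbors at distance exactly $r_p$. We say that $p$ is \emph{tied} if $r_p>0$, the points $\bar\xi_p-r_p$ and $\bar\xi_p+r_p$ are occupied by two clusters $p^-$ and $p^+$, and $k_p<m_{p^-}+m_{p^+}$.

If $p$ is not tied, the number of neighbors that its agents take from each cluster is constant for $\xi$ near $\bar\xi$. Their common velocity is then a locally Lipschitz function $F_p(\xi)$. In this case we set $F_p^+=F_p^-=F_p$.

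If $p$ is tied, let $\vartheta_p=2\xi_p-\xi_{p^-}-\xi_{p^+}$. For $\xi$ near $\bar\xi$ with $\pm\vartheta_p>0$, cluster $p^\pm$ is the closer of the two. It fills $\min(k_p,m_{p^\pm})$ of the last $k_p$ places, and the other cluster fills the rest. The velocity is then given by a locally Lipschitz function $F_p^\pm(\xi)$.

In both cases, write $F_p^\pm(\bar\xi)=b_p\pm h_p$. If $p$ is not tied, then $h_p=0$. If $p$ is tied, then
\[
h_p=\big(\min(k_p,m_{p^+})+\min(k_p,m_{p^-})-k_p\big)\,a(r_p)r_p>0 .
\]

\smallskip\noindent{\bf Step 2) The choice of the signs.}
We claim that there are signs $\sigma_p\in\{-1,1\}$ such that the velocities $v_p=b_p+\sigma_ph_p$ satisfy
\begin{equation}\label{e-signs}
\sigma_p(2v_p-v_{p^-}-v_{p^+})>0\qquad\text{for every tied }p.
\end{equation}
Set $\sigma_p=1$ if $p$ is not tied. List the tied clusters by decreasing $h_p$, and from left to right when the values of $h_p$ are equal. We choose their signs in this order. At the turn of $p$, let $E_p$ be the set of those $l\in\{p^-,p^+\}$ whose sign has not been chosen yet. The number
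\[
c_p=2b_p-b_{p^-}-b_{p^+}-\sum_{l\in\{p^-,p^+\}\setminus E_p}\sigma_lh_l
\]
is already determined, and we choose $\sigma_p$ with $\sigma_pc_p\ge0$. Whatever the later choices are, it holds
\[
\sigma_p(2v_p-v_{p^-}-v_{p^+})\ge|c_p|+2h_p-\sum_{l\in E_p}h_l .
\]
By the ordering, $h_{p^+}\le h_p$ if $p^+\in E_p$, and $h_{p^-}<h_p$ if $p^-\in E_p$. Since $h_p>0$, the right-hand side is positive. This proves \eqref{e-signs}.

\smallskip\noindent{\bf Step 3) Construction of the solution.}
Solve the locally Lipschitz system $\dot\xi_p=F_p^{\sigma_p}(\xi)$ with $\xi(0)=\bar\xi$. For tied $p$ we have $\vartheta_p(0)=0$, and $\sigma_p\dot\vartheta_p(0)>0$ by \eqref{e-signs}. Thus, $\sigma_p\vartheta_p>0$ on some interval $(0,T]$. By Step~1, the corresponding curve satisfies \eqref{e-ode} on $(0,T]$. This gives a local solution from every datum.

By Zorn's lemma, there is a maximal Caratheodory solution, defined on some $[0,T^*)$. If $T^*$ were finite, Proposition~\ref{p-kras} would give a limit at $T^*$, and a local solution from this limit would extend the maximal one. Hence $T^*=+\infty$.
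\end{proof}

\section{Non-existence of solutions in higher dimension}

In this section we prove parts (ii) and (iii) of Theorem~\ref{t-main}. The examples contain a cycle of agents, each with a choice between two neighbors. The choice of one agent forces the choice of the next, and the last one overturns the choice of the first. Excluding all constant choices would not be enough, since a Caratheodory solution may switch infinitely often near $t=0$. We exclude such solutions by making one of the ties exactly persistent.

\subsection{Cycles of switches}

Fix a datum $\bar x$. We say that agent $i$ is a \emph{switch from $j$ to $k$} if $j$ and $k$ are at the same distance from $i$ at $\bar x$, exactly $\kappa-1$ agents other than $i$ are strictly closer, and all the remaining agents are strictly farther. For $x$ near $\bar x$, the set $N_i(x)$ then consists of these $\kappa-1$ agents and one of $j,k$. We write $s_i=0$ if it contains $j$, and $s_i=1$ if it contains $k$. With $\theta_i:=\theta_{ijk}$, we have
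\begin{equation}\label{e-switch}
\theta_i(\bar x)=0,\qquad \theta_i>0\ \Rightarrow\ s_i=1,\qquad \theta_i<0\ \Rightarrow\ s_i=0 .
\end{equation}

Both examples contain switches $i_0,i_1,\dots,i_m$, where $i_0=4$ is a switch from $2$ to $1$. Since the lower index is preferred,
\begin{equation}\label{e-tie}
s_4=1\iff\theta_4\ge0 .
\end{equation}
We write $s=s_{i_m}$, and we require two properties for $x$ near $\bar x$.

\begin{itemize}
\item[{\bf A1)}] {\bf Propagation.} For $1\le l\le m$, the derivative $\nabla\theta_{i_l}\cdot f$ is positive if $s_{i_{l-1}}=1$ and negative if $s_{i_{l-1}}=0$.
\item[{\bf A2)}] {\bf Structure of the first five equations.} There are continuous $\R^n$-valued functions $Z,\omega_1,\omega_2$ of $x$ such that, with $\Lambda=\kappa+1$, $S=x_1+x_2+x_3+Z$ and $R=x_2+x_4+x_5+Z$,
\[
\begin{gathered}
f_1=S-\Lambda x_1+s\,\omega_1,\qquad f_2=S-\Lambda x_2+s\,\omega_2,\qquad f_3=S-\Lambda x_3,\\
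f_4=R-\Lambda x_4+s_4(x_1-x_2),\qquad f_5=R-\Lambda x_5 .
\end{gathered}
\]
\end{itemize}
We also define
\[
u=x_2-x_1,\qquad w=S-R=x_1+x_3-x_4-x_5,\qquad \phi=u\cdot w,
\]
\[
\alpha=\|u\|^2,\qquad \beta=(x_1-x_4)\cdot\omega_1-(x_2-x_4)\cdot\omega_2,\qquad
\gamma=(\omega_1-\omega_2)\cdot w-u\cdot\omega_1 .
\]
A bar denotes the value at $\bar x$.

\begin{lemma}[Criterion for non-existence]\label{l-crit}
Assume A1), A2), $\bar\phi=0$ and $0<\bar\alpha<\bar\beta<\bar\gamma$. Then no Caratheodory solution starts from $\bar x$ on any interval $[0,T]$, $T>0$.
\end{lemma}

\begin{proof}
Assume that a solution exists. We shrink $T$ whenever needed, first so that A1) and A2) hold along the solution. By A2), at almost every time
\[
\dot u=-\Lambda u+s(\omega_2-\omega_1),\qquad
\dot w=(2-\Lambda)w+s\,\omega_1+s_4u,
\]
\[
\dot x_j-\dot x_4=w-\Lambda(x_j-x_4)+s\,\omega_j+s_4u\qquad(j=1,2).
\]
The common term $Z$ has cancelled. Since $\theta_4=\frac12\|x_2-x_4\|^2-\frac12\|x_1-x_4\|^2$, we get
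\begin{equation}\label{e-system}
\dot\theta_4=-2\Lambda\theta_4+\phi+\alpha s_4-\beta s,\qquad
\dot\phi=-2\kappa\phi+\alpha s_4-\gamma s,
\end{equation}
with $\theta_4(0)=\phi(0)=0$.

\smallskip\noindent{\bf Claim a)} \emph{For $T$ small, if $\theta_4(t_0)<0$, then $\theta_4<0$ on $[t_0,T]$.}

Let $P(t)=\int_0^ts_4$ and $Q(t)=\int_0^ts$. We apply variation of constants to the second equation of \eqref{e-system}, and then to the first. The coefficients are continuous and $P,Q$ are non-decreasing, so as $t\to0$ we obtain
\begin{equation}\label{e-expansion}
\phi=\bar\alpha P-\bar\gamma Q+o(1)(P+Q),\qquad
\theta_4=\bar\alpha P-\bar\beta Q+o(1)(P+Q).
\end{equation}
In the second formula we used $\int_0^t|\phi|\le Ct\,(P(t)+Q(t))$.

Consider a small time at which $\theta_4<0$. The second formula gives $P\le C'Q$ for a constant $C'$. Subtracting the two formulas, we find
\[
\phi-\theta_4=(\bar\beta-\bar\gamma+o(1))\,Q\le0 .
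\]
Thus $\phi<0$ at this time. Moreover, $s_4=0$ and $\beta>0$. By \eqref{e-system}, it holds $\dot\theta_4\le-2\Lambda\theta_4$ almost everywhere on $\{\theta_4<0\}$. Hence $e^{2\Lambda t}\theta_4$ is non-increasing as long as it is negative, and it cannot return to zero. This proves Claim a).

\smallskip
By Claim a) and \eqref{e-tie}, the function $s_4$ is non-increasing in time. After shrinking $T$, it is equal to a constant $\sigma\in\{0,1\}$ on $(0,T]$. By A1), the function $\theta_{i_1}$ is strictly increasing if $\sigma=1$ and strictly decreasing if $\sigma=0$. It starts from zero, so \eqref{e-switch} gives $s_{i_1}=\sigma$ on $(0,T]$. By induction along the cycle, $s=\sigma$ on $(0,T]$. Two cases remain.

\smallskip\noindent{\bf Case 1)} $\sigma=1$. Then $P=Q=t$, and \eqref{e-expansion} gives $\theta_4=(\bar\alpha-\bar\beta)t+o(t)<0$ for small $t>0$. This contradicts $s_4=1$.

\noindent{\bf Case 2)} $\sigma=0$. Then \eqref{e-system} is a homogeneous linear system with zero initial value, so $\theta_4\equiv0$. By \eqref{e-tie}, this contradicts $s_4=0$.
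\end{proof}

We now give data that satisfy the criterion. They lie in a plane, which we regard as a subspace of $\R^n$. If $N$ exceeds the number of agents listed, we place the extra agents far away. They are then not neighbors of any agent whose equation we use. For each fixed value of the switches, the expression \eqref{e-dtheta} is continuous in $x$. It is therefore enough to check the strict signs in A1) at $\bar x$.

\subsection{Three or more neighbors}

\begin{prop}[Non-existence, $\kappa\ge3$]\label{p-three}
Let $n\ge2$, $\kappa\ge3$, $N\ge\kappa+5$ and $a\equiv1$. Set
\[
\begin{array}{llll}
\bar x_1=(49,2),&\bar x_2=(49,-2),&\bar x_3=(52,-6),&\bar x_4=(0,0),\\
\bar x_5=(6,-4),&\bar x_6=(25,31),&\bar x_7=(38,38),&\bar x_8=(75,36),
\end{array}
\]
and place the $\kappa-3$ agents of $H=\{9,\dots,\kappa+5\}$ at the point $b=(30,12)$. Then no Caratheodory solution starts from $\bar x$.
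\end{prop}

\begin{proof}
The squared distances at $\bar x$ are the following. Bold entries are the neighbors that are constant near $\bar x$, and underlined entries are the two options of a switch.
\[
\begin{array}{c|rrrrrrrr|r}
 &1&2&3&4&5&6&7&8&b\\ \hline
1&-&\bb{16}&\bb{73}&2405&1885&\uu{1417}&\uu{1417}&1832&\bb{461}\\
2&\bb{16}&-&\bb{25}&2405&1853&\bb{1665}&1721&2120&\bb{557}\\
3&\bb{73}&\bb{25}&-&2740&2120&\bb{2098}&2132&2293&\bb{808}\\
4&\uu{2405}&\uu{2405}&2740&-&\bb{52}&\bb{1586}&2888&6921&\bb{1044}\\
5&1885&\bb{1853}&2120&\bb{52}&-&\bb{1586}&2788&6361&\bb{832}\\
6&\bb{1417}&1665&2098&\uu{1586}&\uu{1586}&-&\bb{218}&2525&\bb{386}\\
7&\bb{1417}&1721&2132&2888&2788&\bb{218}&-&\bb{1373}&\bb{740}
\end{array}
\]
Each of the agents $1,\dots,7$ has all of $H$ and three more agents as neighbors. Agent $4$ is a switch from $2$ to $1$, agent $6$ from $5$ to $4$, and agent $1$ from $6$ to $7$. We take $(i_0,i_1,i_2)=(4,6,1)$.

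The table shows that A2) holds with $Z=x_6+\sum_{l\in H}x_l$, $\omega_1=x_7-x_6$ and $\omega_2=0$. We have $\bar u=(0,-4)$, $\bar w=(95,0)$ and $\bar\omega_1=(13,7)$. Hence
\[
\bar\phi=0,\qquad\bar\alpha=16,\qquad\bar\beta=651,\qquad\bar\gamma=1263 .
\]

We now check A1). At $\bar x$, the set $H$ adds $(\kappa-3)(b-\bar x_l)$ to the velocity of each agent $l\le7$. In \eqref{e-dtheta} these terms add up to $-2(\kappa-3)\theta_{ijk}(\bar x)$, which is zero at a tie, so we omit them. The remaining velocities that we need are
\[
\begin{array}{lll}
v_1=(-21,17)+s_1(13,7),\quad&v_4=(80,25)+s_4(0,4),\quad&v_5=(56,41),\\
v_6=(18,-57)+s_6(-6,4),&v_7=(35,-45).&
\end{array}
\]
Formula \eqref{e-dtheta} gives, at $\bar x$,
\begin{align*}
\dot\theta_6&=(-19,-35)\cdot v_5+(25,31)\cdot v_4-(6,-4)\cdot v_6=-60+124s_4+52s_6,\\
\dot\theta_1&=(-24,29)\cdot v_6-(-11,36)\cdot v_7+(13,7)\cdot v_1=-234+260s_6+218s_1 .
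\end{align*}
The first quantity is at most $-8$ if $s_4=0$, and at least $64$ if $s_4=1$. The second is at most $-16$ if $s_6=0$, and at least $26$ if $s_6=1$. Thus A1) holds, and Lemma~\ref{l-crit} applies.
\end{proof}

The tie-breaking rule matters here. If agent $4$ preferred $2$ to $1$, the curve with all switches equal to zero would be a local solution. For the following nearby datum, no rule allows a constant graph.

\begin{prop}[No constant graph, for any rule]\label{p-anyrule}
In Proposition~\ref{p-three}, replace $\bar x_3$ by $(52,-6-\delta)$, with $\delta>0$ small. For any tie-breaking rule, there is no Caratheodory solution from this datum along which all the sets $N_i$ are constant on an interval $(0,T)$.
\end{prop}

\begin{proof}
Agent $3$ takes part in none of the three ties, and all the inequalities above are strict. Hence \eqref{e-switch}, A1), A2) and the equations \eqref{e-system} remain valid, while now $\bar\phi=4\delta$. If $s_4=\sigma$ on $(0,T)$, then A1) gives $s=\sigma$ for small $t>0$. By \eqref{e-system},
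\[
\theta_4(t)=(4\delta-635\sigma)\,t+o(t).
\]
This is positive if $\sigma=0$ and negative if $\sigma=1$. Both cases contradict \eqref{e-switch}.
\end{proof}

\subsection{Two neighbors}

For $\kappa=2$ we use a cycle of four switches, and we give a large weight to the longest edge of the cycle.

\begin{prop}[Non-existence, $\kappa=2$]\label{p-two}
Let $n\ge2$, $\kappa=2$ and $N\ge9$. Let $a$ be equal to $1$ on $[0,120]$, equal to $250$ on $[130,+\infty)$, and affine on $[120,130]$. With $\rho=\sqrt{9996}$, set
\[
\begin{array}{lll}
\bar x_1=(115,-17),&\bar x_2=(115,17),&\bar x_3=(115+\rho,19),\\
\bar x_4=(0,0),&\bar x_5=(10,2),&\bar x_6=(-18,116),\\
\bar x_7=(-18,118),&\bar x_8=(115,117),&\bar x_9=(6,233).
\end{array}
\]
Then no Caratheodory solution starts from $\bar x$.
\end{prop}

\begin{proof}
The squared distances are the following, where a star denotes a value above $20000$.
\[
\begin{array}{c|rrrrrrrrr}
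 &1&2&3&4&5&6&7&8&9\\ \hline
1&-&\bb{1156}&\bb{11292}&13514&11386&*&*&17956&*\\
2&\bb{1156}&-&\uu{10000}&13514&11250&*&*&\uu{10000}&*\\
3&\bb{11292}&\bb{10000}&-&*&*&*&*&19600&*\\
4&\uu{13514}&\uu{13514}&*&-&\bb{104}&13780&14248&*&*\\
5&11386&\bb{11250}&*&\bb{104}&-&13780&14240&*&*\\
6&*&*&*&\uu{13780}&\uu{13780}&-&\bb{4}&17690&14265\\
7&*&*&*&14248&14240&\bb{4}&-&17690&\bb{13801}\\
8&17956&\bb{10000}&19600&*&*&\uu{17690}&\uu{17690}&-&*
\end{array}
\]
Agent $4$ is a switch from $2$ to $1$, agent $6$ from $4$ to $5$, agent $8$ from $7$ to $6$, and agent $2$ from $3$ to $8$. We take $(i_0,i_1,i_2,i_3)=(4,6,8,2)$.

Near $\bar x$, the two options of agent $8$ have weight $250$, since $17690>130^2$. All the other marked entries are below $120^2$ and have weight $1$. Thus A2) holds with $Z=0$, $\omega_1=0$ and $\omega_2=x_8-x_3$. We have $\bar u=(0,34)$, $\bar w=(220+\rho,0)$ and $\bar\omega_2=(-\rho,98)$. Hence
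\[
\bar\phi=0,\qquad\bar\alpha=1156,\qquad\bar\beta=115\rho-1666,\qquad\bar\gamma=\rho(220+\rho).
\]
Since $99<\rho<100$, it holds $\bar\alpha<\bar\beta<\bar\gamma$.

The velocities at $\bar x$ are
\[
\begin{array}{ll}
v_2=(\rho,-32)+s_2(-\rho,98),\qquad&v_3=(-2\rho,-38),\\
v_4=(125,19)+s_4(0,-34),&v_5=(95,13),\\
v_6=(18,-114)+s_6(10,2),&v_7=(24,113),\\
v_8=(-33250,150)+s_8(0,-500).&
\end{array}
\]
Formula \eqref{e-dtheta} gives, at $\bar x$,
\begin{align*}
\dot\theta_6&=(18,-116)\cdot v_4-(28,-114)\cdot v_5+(10,2)\cdot v_6=-1180+3944s_4+104s_6,\\
\dot\theta_8&=(-133,1)\cdot v_7+(133,1)\cdot v_6-(0,2)\cdot v_8=-1099+1332s_6+1000s_8,\\
\dot\theta_2&=(\rho,2)\cdot v_3-(0,100)\cdot v_8-(\rho,-98)\cdot v_2=-48200+50000s_8+19600s_2 .
\end{align*}
In each line, the value is negative if the preceding switch is $0$ and positive if it is $1$, whatever the other switch is. Thus A1) holds, and Lemma~\ref{l-crit} applies.
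\end{proof}

Propositions~\ref{p-line}, \ref{p-three} and \ref{p-two} prove Theorem~\ref{t-main}.

\section{Existence and uniqueness for generic initial data}\label{s-generic}

In this section we prove Theorem~\ref{t-generic}. We first show that the dynamics contracts volumes at a bounded rate. We then estimate the time spent near the points where uniqueness may fail. This use of occupation times is classical for measure preserving flows, see \cite{Aiz}.

By Proposition~\ref{p-kras}, solutions starting in $\{\max_i\|x_i\|<r\}$ stay there, so they are not affected by the values of $a$ on $(3r,+\infty)$. The statement is local in the initial datum, and we may therefore assume that $a$ is eventually constant. Then $G(z)=a(\|z\|)z$ has a global Lipschitz constant $L$, and $f$ has linear growth.

\subsection{A one-sided estimate}

\begin{lemma}[One-sided Lipschitz bound]\label{l-onesided}
Fix finitely many points $z_l\in\R^n$. Let $J$ and $J'$ be the index sets of $k$ nearest points to $y$ and to $y'$, respectively, with any resolution of ties. Set $g=\sum_{l\in J}G(z_l-y)$ and $g'=\sum_{l\in J'}G(z_l-y')$. Then
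\[
(g-g')\cdot(y-y')\ge-kL\|y-y'\|^2 .
\]
\end{lemma}

\begin{proof}
Let $I(r)=\int_0^ra(t)t\,dt$ and $W_J(\cdot)=\sum_{l\in J}I(\|z_l-\cdot\|)$. The gradient of $W_J$ is $kL$-Lipschitz, and $\nabla W_J(y)=-g$. Since $I$ is increasing,
\[
W_{J'}(y')\le W_J(y')\le W_J(y)+g\cdot(y-y')+\tfrac{kL}2\|y-y'\|^2 .
\]
Adding the same inequality with $(y,J)$ and $(y',J')$ exchanged gives the result.
\end{proof}

We use the lemma in two ways. First, take all the agents as points, $k=\kappa+1$, $y=x_i$ and $y'=x_j$. We obtain $(f_i-f_j)\cdot(x_i-x_j)\ge-(\kappa+1)L\|x_i-x_j\|^2$. This inequality passes to limits and convex combinations. Every Krasovsky solution therefore satisfies
\begin{equation}\label{e-nocoll}
\|x_i(t)-x_j(t)\|\ge e^{-(\kappa+1)Lt}\|x_i(0)-x_j(0)\| .
\end{equation}
For $n=1$ and $a\equiv1$, a bound of this kind appears in \cite{CFR}.

Second, take the agents other than $i$ as points and $k=\kappa$. We find that $x_i\mapsto f_i(x)+\kappa Lx_i$ is monotone. This property is preserved by mollification. Thus, the mollified field $f^\delta$, with a kernel supported in $B(0,\delta)$, satisfies $\operatorname{div}f^\delta\ge-c$, where $c=\kappa LnN$. By Liouville's formula, its flow $\Phi^\delta_t$ satisfies
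\begin{equation}\label{e-liouville}
\lambda\big((\Phi_t^\delta)^{-1}(E)\big)\le e^{ct}\lambda(E)\qquad\text{for every open set }E.
\end{equation}

\subsection{Generic trajectories}

\begin{proof}[Proof of Theorem~\ref{t-generic}]
Let $X$ be the open set, of full measure, where the $x_i$ are pairwise distinct. It is forward invariant by \eqref{e-nocoll}. We regard $\theta_{ijk}$ and $\theta_{ikj}=-\theta_{ijk}$ as the same tie.

\smallskip\noindent{\bf Step 1) Geometry of the ties.}
On $X$, the gradient of $\theta_{ijk}$ has non-zero blocks exactly for the agents $i,j,k$. If two different ties vanish at a point of $X$, their gradients there are independent. This is clear when the triples of agents differ. Otherwise, the ties are $\theta_{ijk}$ and $\theta_{jik}$ for some $i,j,k$, and these agents form an equilateral triangle. The blocks of agent $k$ are then $x_i-x_k$ and $x_j-x_k$, which are not parallel.

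Consequently, let $O$ be an open set with compact closure in $X$. For different ties $\theta,\theta'$ and small $\eps$, we have
\begin{equation}\label{e-volumes}
\lambda\big(O\cap\{|\theta|<\eps\}\big)\le C\eps,\qquad
\lambda\big(O\cap\{|\theta|<\eps,\ |\theta'|<\eps\}\big)\le C\eps^2 .
\end{equation}

Suppose that exactly one tie $\theta=\theta_{ijk}$ vanishes at $z\in X$. Near $z$, the field $f$ coincides with Lipschitz fields $f^\pm$ on $\{\pm\theta>0\}$, and with one of them on $\{\theta=0\}$. Let $\nu^\pm=\nabla\theta(z)\cdot f^\pm(z)$. Either $f^+=f^-$, or $f^+(z)-f^-(z)$ has only the $i$-th block, which is $a(\|z_j-z_i\|)(z_k-z_j)$. Since $\nabla_{x_i}\theta(z)=z_k-z_j$, in both cases
\begin{equation}\label{e-nu}
\nu^+\ge\nu^- .
\end{equation}

\smallskip\noindent{\bf Step 2) The regular flow.}
Let $\Omega$ be the set of points of $X$ at which either no tie vanishes, or exactly one vanishes and $\nu^+\nu^->0$. It is open and has full measure. Near a point of the second kind, $\theta$ is strictly monotone along every Krasovsky solution, in the direction given by the sign of $\nu^\pm$. On each side of $\{\theta=0\}$, the solution obeys a Lipschitz ODE.

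Hence, the Krasovsky solution $\Phi_t(\bar x)$ from $\bar x\in\Omega$ is unique up to its exit time $\tau(\bar x)\in(0,+\infty]$ from $\Omega$. On compact subintervals of $[0,\tau(\bar x))$, it meets the ties finitely many times and satisfies \eqref{e-ode} at all other times. We set
\[
U_T=\{\bar x\in\Omega:\ \tau(\bar x)>T\}.
\]
Proposition~\ref{p-closure} and uniqueness show that $U_T$ is open and that $\Phi_t(\bar x)$ is continuous on $\{t<\tau(\bar x)\}$. They also show that $\Phi^\delta_t(\bar x)\to\Phi_t(\bar x)$ on this set as $\delta\to0$.

For an open set $E$, Fatou's lemma and \eqref{e-liouville} now give $\lambda\{\bar x\in U_t:\Phi_t(\bar x)\in E\}\le e^{ct}\lambda(E)$. Let $\mathcal T(E,\bar x)$ be the measure of the set of times $t<\min(\tau(\bar x),T)$ with $\Phi_t(\bar x)\in E$. Integrating in time, we obtain
\begin{equation}\label{e-occ}
\int_\Omega\mathcal T(E,\bar x)\,d\bar x\le Te^{cT}\lambda(E).
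\end{equation}

\smallskip\noindent{\bf Step 3) The set $U_T$ has full measure.}
Fix a compact set $Y\subset X$. By \eqref{e-nocoll} and Proposition~\ref{p-kras}, all solutions from $Y$ stay up to time $T$ in an open set $O$ as in Step~1. Let $\bar x\in Y\cap\Omega$ have exit time $\tau\le T$, and let $z\in O\setminus\Omega$ be its exit point. There are two cases.

\smallskip\noindent{\bf Case 1)} Two different ties $\theta,\theta'$ vanish at $z$. Let $E_\eps$ be the second set in \eqref{e-volumes}. The solution is Lipschitz, so it spends a time at least proportional to $\eps$ in $E_\eps$ before $\tau$. Thus $\eps^{-2}\mathcal T(E_\eps,\bar x)\to+\infty$ as $\eps\to0$.

\smallskip\noindent{\bf Case 2)} Exactly one tie $\theta$ vanishes at $z$. Since $z\notin\Omega$, inequality \eqref{e-nu} gives $\nu^-\le0\le\nu^+$. For every $\eta>0$, it follows that $\frac{d}{dt}|\theta|\ge-\eta$ at almost every $t<\tau$ close enough to $\tau$. Integrating up to $\tau$, we get $|\theta(\Phi_t(\bar x))|=o(\tau-t)$. If $E_\eps$ is the first set in \eqref{e-volumes}, then $\eps^{-1}\mathcal T(E_\eps,\bar x)\to+\infty$.

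\smallskip
In each case, the quantity that diverges has a bounded integral in $\bar x$, by \eqref{e-volumes} and \eqref{e-occ}. By Fatou's lemma, it diverges only on a null set. There are finitely many ties, and $X$ is a countable union of compact sets. Hence $U_T$ has full measure.

Finally, the last statement of the theorem holds for every datum in $\bigcap_{T\in\mathbb N}U_T$.
\end{proof}

\section{Future directions}

We determined the dimensions and the numbers of neighbors for which the topological model has Caratheodory solutions from every datum, over the whole class of admissible interaction functions. We also showed that solutions always exist and are unique from generic data. The following questions remain.
\begin{itemize}
\item Does existence hold from every datum if an agent may resolve its ties freely at each time? By Proposition~\ref{p-anyrule}, a positive answer for $n\ge2$ and $\kappa\ge3$ must involve solutions whose graph is not constant on any initial interval.
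\item For $n\ge2$ and $\kappa\ge3$, is there an admissible $a$ for which existence holds for all $N$ and all data?
\item What is the smallest number of agents for which existence can fail?
\end{itemize}

\end{document}
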